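# THE PRICE OF NOT KNOWING WHO TO ASK: TIGHT BOUNDS FOR CURRICULUM AND EXPERT ALLOCATION IN INTERACTIVE IMITATION LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Interactive Imitation Learning (IIL) is expensive because someone must supervise it. Cheap supervisors have unknown blind spots, and lessons transfer between scenarios in unknown ways. We determine how much this ignorance costs. Consider $N$ scenarios and $M$ experts with wages between $1$ and $\rho$, of whom at most $p$ may watch one episode. To come within a factor of two of the imitation loss of the best adaptive trainer that knows the dynamics and all blind spots, its budget must be multiplied by

$$\Theta\Big(\min\big\{NM,\ \rho,\ \sqrt{N\rho}+\rho/p^2\big\}\Big).$$

This is tight for large budgets, up to an additive logarithm. The upper bound holds for every prior over target policies and does not depend on the size of the policy class. It is attained by ROSTER, a factorized algorithm that discounts overlapping supervision with a Fejér kernel and re-evaluates its choices a budget-independent number of times. With one expert per episode, no routing rule improves in the worst case on the better of asking everyone in turn and asking only the senior expert. A bounded number of jointly watched episodes can reduce the factor from $\rho$ to $\sqrt\rho$.

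## 1 INTRODUCTION

In Interactive Imitation Learning, an expert watches an agent and overrides its mistakes (Kelly et al., 2019). When many scenarios and differently paid experts are available, each episode begins with two choices: ***what*** *to practice* and ***who*** *should watch*. The COACH framework (Anonymous, 2027) makes these choices with two coupled bandits and lazily refreshed loss estimates, and it reports substantial savings.

Whether such a method can approach the best possible training schedule has remained open. The analysis of COACH bounds a surrogate regret along the algorithm's own history. It does not cover the final policy, or the policy that another schedule would have produced. That comparison is hard because a shared policy couples all the choices. A cheap expert in one scenario may teach everything needed in another, while a second cheap expert supplies just as many corrections and teaches nothing reusable.

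We make the comparison directly. Our benchmark is an *informed trainer*, which knows the dynamics and blind spots, adapts after every episode, and may use any learning rule. We ask how much more an uninformed trainer must pay to match it. Our contributions are:

- We propose ROSTER (**R**outing with **O**verlap-**S**ensitive **T**raining and **E**pisodic **R**e-evaluation). We bound its final loss and total bill against every informed trainer, for every prior and environment.
- We prove a lower bound that matches in the number of scenarios, the number of experts, the wage ratio, the number of simultaneous supervisors and the permitted loss in accuracy.
- We show that the two choices are hard because of their interaction. With similar wages the price of ignorance is at most logarithmic. With one scenario and two experts it is constant. With $N$ scenarios and the same two experts it is of order $\min\{N,\rho\}$.

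## 2 RELATED WORK

**Interactive Imitation Learning.** Foster et al. (2024) analyze imitation through the trajectory log-loss, which we adopt. Sekhari et al. (2023) study selective queries to noisy experts, and Sriraman et al. (2026) separate online from offline learning under noise. These bounds are stated through the complexity of a policy or model class. Ours are relative to the best trainer for the instance at hand.

**Adaptive Sampling of Tasks.** Collaborative and multi-distribution learning obtain worst-case rates by sampling tasks on demand (Blum et al., 2017; Haghtalab et al., 2022). We borrow the use of a no-regret sampler from the latter. Hanashiro et al. (2026) show that label noise can make the number of tasks enter multiplicatively, and Hanneke & Xu (2026) prove limits on adaptation from fixed multitask data. Greedy Bayesian active learning is instance-competitive (Dasgupta, 2004; Golovin & Krause, 2011), but it assumes known tests and loses a factor that grows with the hypothesis class.

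**Multi-Expert Learning.** Zhang & Chaudhuri (2015) combine a weak and a strong labeler, assuming that their disagreements are learnable. Xu et al. (2026) learn the best mix of two kinds of supervision in a parametric model. Bubeck et al. (2013) compete with an oracle in choosing among experts whose useful items do not overlap. We allow arbitrary blind spots, overlap and transfer. To our knowledge, no competitive ratio beyond the $NM$ of round-robin sampling was known in this generality.

**Proof Techniques.** Charging a Bayesian learner's loss to information gain follows Haussler et al. (1994). Describing a run by its surprises resembles the expert construction of Ben-David et al. (2009). Discounting multiply covered elements appears in non-oblivious local search (Filmus & Ward, 2012). The term $p^2$ comes from the Chebyshev phenomenon behind approximate inclusion–exclusion (Linial & Nisan, 1990).

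## 3 PROBLEM FORMULATION

States form a finite set, there are $A\ge2$ actions, and episodes have $H$ steps. A deterministic target policy $\pi^*$ is drawn from an arbitrary known prior. Logarithms are natural unless marked.

**Scenario Space.** An episode in scenario $z\in\{1,\dots,N\}$ is generated by a fresh seed $\omega\sim D_z$, which fixes the initial state and the transition noise. Let $Y(\omega)$ be the action sequence that $\pi^*$ produces under $\omega$. We call it the *label*. For a possibly randomized and history-dependent policy $f$, let $f(y\mid\omega)$ be its probability of producing the sequence $y$. Its imitation loss is

$$\ell_f(\omega)=-\log f(Y(\omega)\mid\omega),\qquad \mathcal L_z(f)=\mathbb E_{\omega\sim D_z}\,\ell_f(\omega).\tag{1}$$

The value $\ell_f(\omega)$ can be computed from the target's trajectory. Since $1-x\le-\log x$, the policy leaves that trajectory with probability at most $\mathcal L_z(f)$. Its success rate is therefore within $\mathcal L_z(f)$ of the target's.

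**Expert Pool.** Expert $e\in\{1,\dots,M\}$ has a known wage $c_e\in[1,\rho]$ per episode. The seed also fixes the set $C(\omega)$ of experts competent to supervise the episode. One *senior* expert has wage $\rho$ and is always competent. Nothing is assumed about the others, the *juniors*. The *environment* consists of the seed distributions, dynamics and competence sets. It is unknown and does not depend on $\pi^*$.

Before each episode, a *trainer* chooses a scenario and a nonempty *panel* $S$ of at most $p$ experts. It pays $c(S)=\sum_{e\in S}c_e$ and observes the initial state and $S\cap C(\omega)$. If this set is nonempty, the episode is *supervised*: every deviation is overridden, so the trainer sees the target's trajectory. Otherwise the episode is called off. Assigning one expert per episode, as COACH does, corresponds to $p=1$.

**Optimization Objective.** A trainer that outputs $f$ has *risk* $\mathbb E\max_z\mathcal L_z(f)$, where the expectation is over the target and the training run. An *informed trainer* knows the environment and may use panels of any size. It may also receive a hint about $\pi^*$ with at most $e^a$ possible values, such as the best scenario–expert pair in hindsight. Here $a\ge0$ is a parameter. Let $\mathrm{OPT}(B)$ be the infimum of the risk over informed trainers that never spend more than $B$.

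Given a slack $\lambda\ge2$, we seek risk $\lambda\,\mathrm{OPT}(B)$ for the smallest multiple of $B$. The answer is governed by

$$\kappa=\rho/\lambda,\qquad \Gamma=\min\big\{NM,\ \kappa,\ \sqrt{N\kappa}+\kappa/p^2\big\}.\tag{2}$$

## 4 METHODOLOGY

ROSTER keeps the two-level architecture of COACH. A curriculum distribution $q$ selects a scenario, and a supervision distribution $w(\cdot\mid z)$ selects an expert. The main difference is the reward that drives them.

Fix an accuracy floor $\varepsilon\in(0,1/2]$ and set

$$\xi=\frac{\varepsilon}{24\rho},\qquad L=H\log A+\log\frac1\xi,\qquad J=\Big\lceil \frac{L^2\log(2NM)}{\xi^2}\Big\rceil .$$

The learner's policy $f_t$ at round $t$ is a smoothed posterior. With probability $1-\xi$, it follows a policy drawn from the prior conditioned on all trajectories seen so far. Otherwise it acts uniformly for the whole episode. Thus $0\le\ell_{f_t}\le L$.

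### 4.1 Overlap-Discounted Reward

A *round* draws $z\sim q$ and $e\sim w(\cdot\mid z)$, and runs an episode with probability $\alpha_e=1/c_e$. Its expected cost is one. Rounds are grouped into blocks, and block $j$ uses fixed distributions $q_j,w_j$. Given $z$, a seed is then supervised with probability

$$u_{j,z}(\omega)=\sum_{e\in C(\omega)}\alpha_e\,w_j(e\mid z)\in[0,1].$$

It is natural to reward an expert for the loss it exposes per unit wage. However, many cheap experts may all expose the same unlearnable loss and absorb the budget indefinitely. We therefore discount seeds that are already well covered, using the Fejér kernel of order $r$:

$$K_r(u)=\frac{\sin^2(r\arcsin\sqrt u)}{r^2u},\qquad K_r(0)=1.\tag{3}$$

Let $\bar\ell_j$ be the average of $\ell_{f_t}$ over block $j$. The reward of a pair is

$$G_j(z,e)=\alpha_e\,\mathbb E_{\omega\sim D_z}\big[\mathbf 1\{e\in C(\omega)\}\,K_r(u_{j,z}(\omega))\,\bar\ell_j(\omega)\big].\tag{4}$$

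Since $uK_r(u)\le r^{-2}$, an unlearnable loss of $\varepsilon$ earns the allocation at most $\varepsilon/r^2$. A seed loses half its weight only if its coverage exceeds $r^{-2}$. For $r=1$ there is no discount, because $K_1\equiv1$.

### 4.2 Lazy Re-evaluation by Panels

The kernel is a polynomial $K_r(u)=\sum_{i=0}^{r-1}k_iu^i$, so panels of $r$ experts suffice to estimate Eq. (4). An *audit* of $(z,e)$ draws $e_1,\dots,e_{r-1}$ independently from $w_j(\cdot\mid z)$. It runs one episode with the panel $\{e,e_1,\dots,e_{r-1}\}$ and records

$$\alpha_e\mathbf 1\{e\in C(\omega)\}\,\bar\ell_j(\omega)\sum_{i=0}^{r-1}k_i\prod_{s=1}^{i}\alpha_{e_s}\mathbf 1\{e_s\in C(\omega)\}.\tag{5}$$

After each block, every pair is audited $m=\lceil 36^rNML^2/\xi^2\rceil$ times. The average, clipped to $[0,L]$, is $\hat G_j(z,e)$.

### 4.3 The ROSTER Algorithm

The algorithm uses two routines.

**Train$(r,T)$** plays $T$ rounds in $J$ equal blocks, starting from uniform $q$ and $w$. After each block it audits all pairs. It updates each $w(\cdot\mid z)$ by exponential weights with gains $\hat G_j(z,\cdot)$, and updates $q$ by exponential weights with gains $\sum_e w_j(e\mid z)\hat G_j(z,e)$.

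**Sweep$(w,n)$** plays $n$ rounds in every scenario with the fixed supervision distribution $w$.

> **Algorithm 1** ROSTER
>
> **Input:** prior, wages, $B,p,\lambda,\varepsilon,a$.
>
> **Initialize:** raise $B$ to the least multiple of $J$ that is at least $\max\{B,\rho(a+4NL)/\varepsilon\}$.
>
> 1. If $\Gamma=NM$, run Sweep(uniform, $2MB$), set $h=1/\rho$, and go to step 4.
> 2. Run Train$(1,8B)$ a total of $\lceil\log_2(H\log A/\varepsilon)\rceil$ times. Set $h=13$.
> 3. If $\Gamma<\kappa$, let $r=\min\{p,\lfloor(\kappa/N)^{1/4}\rfloor\}$. Run Train$(r,13r^2B)$ and then Sweep$(\bar w,4r^2B)$, where $\bar w=J^{-1}\sum_jw_j$. Set $h=10/r^2$.
> 4. Run Train$(1,T)$ with the senior as the only expert and $\alpha=1$, where $T$ is the least multiple of $J$ that is at least $4hB/\lambda$.
>
> **Output:** the uniform mixture of the policies $f_t$ from step 4.

In step 3, $\Gamma$ equals the third term of Eq. (2), so $\kappa>N$ and $r\ge1$.

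**Theoretical Performance.** The analysis tracks how much information ROSTER lacks to reconstruct a run of the informed trainer. Step 2 reduces this to $O(B\varepsilon)$ when the informed risk is $\varepsilon$. Step 3 divides it by $r^2$ at cost $O(Nr^2B)$. Step 4 buys the remainder from the senior at cost $O(\kappa B/r^2)$. Appendix A proves the following.

**Theorem 1 (Upper bound).** *For every prior, environment and $B\ge1$, ROSTER has risk at most $\lambda\max\{\varepsilon,\mathrm{OPT}(B)\}$. Its expected spending is at most*

$$O\Big(\Gamma+\log\frac{H\log A}{\varepsilon}\Big)\,B+W,$$

*with a universal implied constant. The overhead is $W=36^r\,\mathrm{poly}(N,M,\rho,H,\log A,a,1/\varepsilon)$, where $r=1$ if step 3 is skipped. It does not depend on $B$, the prior or the state space.*

## 5 OPTIMALITY

### 5.1 Matching Lower Bound

**Theorem 2 (Lower bound).** *There is a universal $c>0$ with the following property. Fix $N,p\ge1$, $M\ge2$, $\rho\ge1$, $\lambda\ge2$ and $0<\varepsilon\le1/(5\lambda)$. Give every junior wage $1$, and let $B$ be sufficiently large.*

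*(i) Let $a=0$ and $H=A=2$. There are a prior and a finite family of environments, each with $\mathrm{OPT}(B)\le\varepsilon$, such that any trainer with risk at most $\lambda\varepsilon$ throughout the family has expected spending at least $c\,\Gamma B$ in one of them.*

*(ii) Let $a=\log(NM)$, $H=1$ and $A=2$. There are a prior and one fully known environment with $\mathrm{OPT}(B)\le\varepsilon$ in which risk $\lambda\varepsilon$ costs at least $c\min\{NM,\kappa,\sqrt{N\kappa}\}B$ in expectation, whatever the panel size.*

The proof is in Appendix B. It hides one useful junior among many useless ones. This junior has exclusive competence on an $\Omega(1/p^2)$ share of a pool of difficult episodes, yet looks like the others to every panel of size $p$.

### 5.2 Comparison of Regimes

Table 1: The factor $\Gamma$ for $\lambda=2$, up to constants.

| Setting | Factor |
|---|---|
| Wages within a constant factor | $1$ |
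| One scenario, two experts | $1$ |
| $N$ scenarios, two experts | $\min\{N,\rho\}$ |
| One expert per episode | $\min\{NM,\rho\}$ |
| One scenario, $M\ge\rho$ experts | $\sqrt\rho+\rho/p^2$ |

The fourth row applies to every episode-level routing rule, whatever statistics of the history it uses. The last row quantifies the value of measuring overlap: panels of size $\rho^{1/4}$ are necessary and sufficient to reach the factor $\sqrt\rho$.

### 5.3 Joint versus Factorized Allocation

Theorem 2 covers trainers that choose pairs jointly and re-plan after every episode. ROSTER is factorized and changes its allocation a number of times that does not grow with $B$. In this model, factorization and laziness therefore worsen the optimal worst-case ratio by at most a constant factor and the additive logarithm.

## 6 DISCUSSION

**Where the Price Comes From.** The polynomial factor is caused by loss that the informed trainer itself leaves unlearned. An uninformed trainer cannot cheaply distinguish that loss from a lesson that has not yet paid off. If we accept slack $\lambda\ge\rho$, then $\Gamma\le1$ and only the logarithm remains.

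**Free Simulators.** Unsupervised rollouts tell an informed trainer nothing, so Theorem 1 still holds when they are free. Theorem 2(ii) also holds then, and it matches Theorem 1 for $p\ge(\kappa/N)^{1/4}$. Our proof that the term $\kappa/p^2$ is necessary uses the rule that unsupervised episodes are called off.

**Limitations and Future Work.** The results are statistical. ROSTER needs the posterior, and its overhead is large, so we claim no practical saving at small budgets or wage ratios. Our experts have blind spots but do not give wrong corrections. Their usefulness changes as the agent learns, but their competence does not. We have not shown that the additive logarithm is necessary.

## 7 CONCLUSION

We determined, up to constants and an additive logarithm, the cost of choosing scenarios and experts without knowing which are useful. A factorized, lazily updated trainer attains this cost against every informed schedule. Improving on the elementary allocations in the worst case requires observing how experts overlap, and panels of size $p$ reduce the dependence on the senior's wage by a factor of up to $p^2$.

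## REFERENCES

Anonymous. What to learn and who to ask: Adaptive curriculum and expert allocation for interactive imitation learning. Under review at *ICLR*, 2027.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. In *COLT*, 2009.

A. Blum, N. Haghtalab, A. Procaccia, and M. Qiao. Collaborative PAC learning. In *NeurIPS*, 2017.

S. Bubeck, D. Ernst, and A. Garivier. Optimal discovery with probabilistic expert advice: Finite time analysis and macroscopic optimality. *JMLR*, 14, 2013.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NeurIPS*, 2004.

Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. In *STACS*, 2012.

D. Foster, A. Block, and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. In *NeurIPS*, 2024.

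D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 42, 2011.

N. Haghtalab, M. Jordan, and E. Zhao. On-demand sampling: Learning optimally from multiple distributions. In *NeurIPS*, 2022.

R. Hanashiro, A. Shetty, and P. Jaillet. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

S. Hanneke and M. Xu. When more data doesn't help: Limits of adaptation in multitask learning. arXiv:2601.20774, 2026.

D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 14, 1994.

M. Kelly, C. Sidrane, K. Driggs-Campbell, and M. Kochenderfer. HG-DAgger: Interactive imitation learning with human experts. In *ICRA*, 2019.

N. Linial and N. Nisan. Approximate inclusion–exclusion. *Combinatorica*, 10, 1990.

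A. Sekhari, K. Sridharan, W. Sun, and R. Wu. Selective sampling and imitation learning via online regression. In *NeurIPS*, 2023.

V. Sriraman, P. Liu, D. Hsu, and A. Block. Behavior cloning is not all you need: The optimality of on-policy distillation for noisy expert feedback. arXiv:2606.30923, 2026.

J. Xu, S. Jha, A. Singh, and B. Wilder. When is coarse supervision worth it? Cost-aware learning under unknown aggregation. arXiv:2609.36704, 2026.

C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. In *NeurIPS*, 2015.

## A THEORETICAL DERIVATIONS: UPPER BOUND

### A.1 Scope and Definition of the Deficit

Fix the environment, a number $\bar\varepsilon\ge\varepsilon$, and an informed trainer with budget $B$ and risk at most $\bar\varepsilon$. It runs at most $B$ episodes, and it remains admissible after $B$ is raised. We show that ROSTER has risk at most $\lambda\bar\varepsilon$. The choice of parameters gives

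$$6\xi\le\bar\varepsilon/(4\rho),\qquad a+4NL\le B\bar\varepsilon/\rho,\qquad r^2\le\rho.\tag{6}$$

Let $R$ collect all seeds and coins, past and future, including those of the simulated runs below. It is independent of $\pi^*$. Let $\mathcal F_t$ be generated by $R$ and all labels that ROSTER has seen before round $t$, including those from audits.

Given $R$, each decision of ROSTER is a function of earlier labels. A sequence of observations therefore occurs exactly when $\pi^*$ agrees with the corresponding trajectories. Hence the law of $\pi^*$ given $\mathcal F_t$ is the posterior used in $f_t$.

We write $\mathsf H$ for conditional Shannon entropy.

**Definition A.1 (Deficit).** The *deficit* at time $t$ is at most $b$ if one can simulate a run of the informed trainer on the same target such that:

1. the run uses none of the randomness that ROSTER uses from time $t$ onward; and
2. its transcript $X$, consisting of the hint and the labels it sees, satisfies $\mathsf H(X\mid\mathcal F_t)\le b$.

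The simulation exists only in the analysis. Its output $g$ is a function of $(R,X)$, and $\mathbb E\max_z\mathcal L_z(g)\le\bar\varepsilon$. Simulating on fresh seeds shows that the initial deficit is at most $a+BH\log A$.

### A.2 The Kernel

**Lemma A.2.** *$K_r$ is a polynomial of degree $r-1$ with $\sum_i|k_i|\le6^r$. On $[0,1]$,*

$$\max\{0,\,1-r^2u/3\}\le K_r(u)\le1,\qquad uK_r(u)\le r^{-2}.$$

*Proof.* Let $T_r$ be the Chebyshev polynomial of the first kind. Then $K_r(u)=(1-T_r(1-2u))/(2r^2u)$. All roots of $T_r(1-2u)$ are positive, so its coefficients alternate in sign and have absolute sum $T_r(3)\le6^r$. Nonnegativity and the bound on $uK_r$ follow from Eq. (3). With $u=\sin^2\phi$,

$$K_r(u)=\frac1{r^2}\sum_{s,s'=1}^r\cos\big(2(s-s')\phi\big)=1-\frac2{r^2}\sum_{s,s'=1}^r\sin^2\big((s-s')\phi\big).$$

Now use $\sin^2(n\phi)\le n^2u$ and $\sum_{s,s'}(s-s')^2=r^2(r^2-1)/6$. □

### A.3 A Small Deficit Makes All Rewards Small

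For a call to Train, put $\bar G=\max_{z,e}J^{-1}\sum_jG_j(z,e)$. This random variable depends on the actual target.

**Lemma A.3.** *If Train$(r,T)$ starts with deficit at most $b$, then*

$$\mathbb E\bar G\le \frac bT+\frac{5\bar\varepsilon}{4r^2}.$$

*This includes the senior-only call in step 4.*

*Proof.* Condition on the target and the history up to the end of block $j$. The audit (5) has mean $G_j(z,e)\in[0,L]$ and absolute value at most $6^rL$. Clipping cannot increase the error, so

$$\mathbb E\max_{z,e}|\hat G_j-G_j|\le\sqrt{NM/m}\;6^rL\le\xi.$$

Suitably tuned exponential weights on $n$ options, with gains in $[0,L]$, has average regret at most $L\sqrt{\log n/(2J)}$ on every sequence of length $J$ (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). This is at most $\xi$ at both levels. Applying the bound first to $w(\cdot\mid z)$ and then to $q$ gives

$$\mathbb E\bar G\le\frac1J\sum_j\mathbb E\sum_{z,e}q_j(z)w_j(e\mid z)G_j(z,e)+4\xi.\tag{7}$$

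For round $t$ in block $j$, let $z_t$ and $\omega_t$ be its scenario and seed, and write $Y_t=Y(\omega_t)$. Define

$$\chi_t=\mathbf 1\{\text{round }t\text{ is supervised}\}\,K_r(u_{j,z_t}(\omega_t))\in[0,1].$$

Let $f$ be any policy that does not depend on the randomness of round $t$. Averaging over that randomness gives

$$\mathbb E[\chi_t\ell_f(\omega_t)]=\mathbb E\sum_zq_j(z)\,\mathbb E_{\omega\sim D_z}\big[u_{j,z}K_r(u_{j,z})\,\ell_f\big].\tag{8}$$

With $f=f_t$, this identifies the first term on the right of Eq. (7) as $T^{-1}\sum_t\mathbb E[\chi_t\ell_{f_t}(\omega_t)]$. With $f=g$, the output from Definition A.1, it gives $\mathbb E[\chi_t\ell_g(\omega_t)]\le\bar\varepsilon/r^2$.

Smoothing adds at most $-\log(1-\xi)\le2\xi$ to the posterior's loss, so

$$\ell_{f_t}(\omega_t)\le2\xi+\log\frac{P(Y_t\mid\mathcal F_t,X)}{P(Y_t\mid\mathcal F_t)}-\log P(Y_t\mid\mathcal F_t,X).$$

Multiply by $\chi_t$, which is $\mathcal F_t$-measurable, and take expectations.

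Given $\mathcal F_t$, the mean of the middle term is the mutual information between $X$ and $Y_t$, which is nonnegative. Moreover, $Y_t$ is observed whenever $\chi_t>0$. This term therefore contributes at most $\mathsf H(X\mid\mathcal F_t)-\mathsf H(X\mid\mathcal F_{t+1})$.

Given $(\mathcal F_t,X)$, the distribution $g(\cdot\mid\omega_t)$ is fixed. By Gibbs' inequality, the last term contributes at most $\mathbb E[\chi_t\ell_g(\omega_t)]$.

The entropy differences sum to at most $b$. Thus $\mathbb E\bar G\le b/T+\bar\varepsilon/r^2+6\xi$, and Eq. (6) finishes the proof. □

### A.4 A Sweep Supplies the Well-Covered Labels

**Lemma A.4.** *Consider Sweep$(w,n)$ with $n\ge2B$, and let $u_z(\omega)=\sum_{e\in C(\omega)}w(e\mid z)/c_e$. Call an episode of the informed trainer, with scenario $z$, panel $S$ and seed $\omega$, covered if*

$$u_z(\omega)\ge \frac{2B}{n\,c(S)}.$$

*The informed trainer can be simulated on the seeds of the sweep so that:*

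1. *given $\pi^*$, the history before the sweep and the simulated run's own past, each seed has law $D_z$; and*
2. *the expected number of covered episodes whose labels the sweep did not reveal is at most $4N$.*

*Proof.* Generate each round of the sweep from a seed $\omega$ and an independent uniform variable $U\in[0,1]$. Declare the round supervised exactly when $U\le u_z(\omega)$, and draw its remaining details from their conditional law. This leaves the law of the sweep unchanged. In each scenario, sort the rounds by $U$ into slots $1,\dots,n$. The sorted seeds are still independent with law $D_z$.

When the informed trainer chooses $(z,S)$, give it the seed in the highest unused slot $i\le B/c(S)$ of scenario $z$.

Such a slot exists. Otherwise, let $1,\dots,i_0$ be the maximal initial run of used slots, so that $B/c(S)<i_0+1$. Slot $i_0+1$ is unused. Each occupant of the first $i_0$ slots took the highest slot available to it, so each cost more than $B/(i_0+1)$. The new episode also costs more than this. The total then exceeds $B$, a contradiction.

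Slots are chosen without inspecting unused seeds, which proves (1).

A covered episode in slot $i$ has $u_z(\omega)\ge2i/n$. Its label is missed only if the $i$-th smallest $U$ exceeds $2i/n$. By the Chernoff bound, this has probability $\Pr[\mathrm{Bin}(n,2i/n)<i]\le e^{-i/4}$. The sum over $i$ is less than $4$ in each scenario, which proves (2). □

### A.5 Small Rewards Make the Deficit Small

**Lemma A.5.** *With the full expert pool:*

1. *after Train$(1,T)$, the deficit is at most $4B\,\mathbb E\bar G+B\bar\varepsilon/\rho$;*
2. *the same bound holds after Train$(r,T)$ followed by Sweep$(\bar w,4r^2B)$;*
3. *after Sweep(uniform, $2MB$), the deficit is at most $B\bar\varepsilon/\rho$.*

*Proof.* We bound the entropy of the transcript by predicting its labels in order. Each prediction may use the current $\mathcal F_t$ and the earlier part of the transcript. These determine the next scenario, panel and seed. By the chain rule and Gibbs' inequality, the entropy is at most $a$ plus the expected total log-loss of any such predictions.

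Call a seed in scenario $z$ *thin* if $K_r(u_{j,z}(\omega))\ge1/2$ in at least half the blocks of Train. For a thin seed, let $f^\omega$ be the uniform mixture of the policies $f_t$ from those blocks. By convexity,

$$\ell_{f^\omega}(\omega)\le\frac4J\sum_jK_r(u_{j,z}(\omega))\,\bar\ell_j(\omega).$$

Summing Eq. (4) over the members of a panel $S$ gives

$$\mathbb E_{\omega\sim D_z}\big[\mathbf 1\{\omega\text{ is thin},\ S\cap C(\omega)\ne\emptyset\}\,\ell_{f^\omega}(\omega)\big]\le4\,c(S)\,\bar G.\tag{9}$$

This holds for the actual target and for all $(z,S)$ simultaneously, so it applies to adaptive choices. Condition on $\pi^*$ and the history through Train, and apply Eq. (9) to each simulated episode in turn. The panel costs sum to at most $B$. Predicting all thin labels with $f^\omega$ therefore has expected total loss at most $4B\,\mathbb E\bar G$.

For (1), simulate on fresh seeds. Every seed is thin because $K_1\equiv1$.

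For (2), use the simulation of Lemma A.4. If a seed is not thin, Lemma A.2 gives $u_{j,z}>r^{-2}$ in more than half the blocks. Its average coverage then exceeds $1/(2r^2)=2B/n$, so the episode is covered. Predict its label exactly if the sweep revealed it, and uniformly otherwise. These predictions add at most $4NL$ in expectation.

For (3), every supervised episode with panel $S$ has $u_z(\omega)\ge1/(M\,c(S))$, so it is covered. The total expected loss is at most $4NL$.

In each case, Eq. (6) bounds $a+4NL$. □

### A.6 Combined Bound

*Proof of Theorem 1.* We first show that step 4 starts with deficit at most $hB\bar\varepsilon$. After step 1, this is Lemma A.5(3).

By Lemmas A.3 and A.5(1), each call in step 2 replaces a deficit bound $b$ by

$$4B\Big(\frac b{8B}+\frac{5\bar\varepsilon}4\Big)+B\bar\varepsilon=\frac b2+6B\bar\varepsilon.$$

The initial deficit is at most $B(\bar\varepsilon+H\log A)$. After the prescribed number of calls, it is at most $13B\bar\varepsilon$.

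In step 3, Lemma A.3 gives $\mathbb E\bar G\le9\bar\varepsilon/(4r^2)$. Lemma A.5(2) and $r^2\le\rho$ then give deficit at most $10B\bar\varepsilon/r^2$.

In step 4, $G_j(z,\text{senior})$ is the block average of $\mathcal L_z(f_t)$. By convexity and Lemma A.3, the output has risk at most

$$\mathbb E\bar G\le\frac{\lambda\bar\varepsilon}4+\frac{5\bar\varepsilon}4\le\lambda\bar\varepsilon.$$

ROSTER does not use $\bar\varepsilon$, so we may let $\bar\varepsilon$ decrease to $\max\{\varepsilon,\mathrm{OPT}(B)\}$.

It remains to add up the spending. Each call to Train uses $JNMm$ audits, each costing at most $r\rho$. These costs, together with the rounding of $B$ and $T$, make up $W$. Step 2 costs $8B\lceil\log_2(H\log A/\varepsilon)\rceil$. The remaining cost falls into three cases:

- If step 1 is run, steps 1 and 4 cost at most $(2NM+2)B$.
- If steps 1 and 3 are both skipped, then $\Gamma=\kappa$ and step 4 costs $52\kappa B$.
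- Otherwise steps 3 and 4 cost at most $(17Nr^2+40\kappa/r^2)B$. Here $Nr^2\le\sqrt{N\kappa}$ and $\kappa/r^2\le\kappa/p^2+4\sqrt{N\kappa}$.

Each of these is $O(\Gamma B)$. □

## B THEORETICAL DERIVATIONS: LOWER BOUND

### B.1 Hiding an Expert from Small Panels

**Definition B.1.** A *$(k,\tau)$-design* is a list of distributions $\Lambda_0,\dots,\Lambda_k$. Each generates a set $C\subseteq\{1,\dots,k\}$ of juniors and a flag, *key* or *plain*. We require that:

1. under $\Lambda_0$ the flag is always plain;
2. under $\Lambda_e$ with $e\ge1$, the flag is key with probability $\tau$, and in that case $C=\{e\}$;
3. for every set $S$ of at most $p$ juniors, $C\cap S$ has the same law under all the distributions.

**Lemma B.2.** *For every $k\ge1$, there is a $(k,1/k)$-design, and there is a $(k,\tau)$-design with $\tau\ge1/(12p^2)$.*

*Proof.* For the first design, let $C$ be a uniformly random singleton. Under $\Lambda_e$, flag it as key when $C=\{e\}$.

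For the second, let $P$ be the odd member of $\{p,p+1\}$. For $0\le j\le P$, put $t_j=\sin^2(j\pi/(2P))$. Let $\gamma_0=\gamma_P=1$, and let $\gamma_j=2$ otherwise. Draw a type $j$ with probability

$$\nu_j=\frac{\tau\gamma_j}{t_j}\quad(j\text{ odd}),\qquad \nu_j=\frac{\tau\gamma_j}{1-t_j}\quad(j\text{ even}),$$

where $\tau=\nu_0$ is the normalizing constant. Since $t_{P-j}=1-t_j$ and $t_j\ge(j/P)^2$,

$$\frac1\tau=2\sum_{j\text{ odd}}\frac{\gamma_j}{t_j}\le4P^2\cdot\frac{\pi^2}8\le12p^2.$$

Under $\Lambda_0$, each junior belongs to $C$ independently with probability $t_j$. Under $\Lambda_e$, the other juniors behave in the same way, but $e$ belongs to $C$ exactly when $j$ is even. The flag is key when $j=0$. Property (2) holds because $t_0=0$.

For property (3), only sets $S$ containing $e$ matter. Given $j$, any specified pattern on $S\setminus\{e\}$ has probability $Q(t_j)$ for a polynomial $Q$ of degree less than $P$. Consider the probability that this pattern occurs and $e\in C$. Its values under $\Lambda_e$ and $\Lambda_0$ differ by

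$$\sum_{j=0}^P\nu_j\big(\mathbf 1\{j\text{ even}\}-t_j\big)Q(t_j)=\tau\sum_{j=0}^{2P-1}(-1)^j\,Q\Big(\frac{1-\cos(j\pi/P)}2\Big).$$

The right side vanishes. On $2P$ equally spaced points, a trigonometric polynomial of degree less than $P$ is orthogonal to the frequency-$P$ character $(-1)^j$. □

### B.2 Planting a Useful Pair

**Lemma B.3.** *Suppose a $(k,\tau)$-design exists with $k\le M-1$. Then Theorem 2(i) holds with $c\,\Gamma B$ replaced by*

$$\beta=\min\{Nk,\kappa\tau\}\,B/2304.$$

*Proof.* All $o(1)$ terms refer to $B\to\infty$. Let $d=\lfloor\varepsilon\tau B/2\rfloor$, which is at least $\varepsilon\tau B/3$ for large $B$. Let $n=\lceil8\beta\rceil+2d$.

*Construction.* The first state is fixed, and the target's action there is $0$. The second state is a vector $v\in\mathbb F_2^n$. The target's action there is $\langle\theta,v\rangle$, where $\theta$ is uniform in $\mathbb F_2^n$.

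An environment is specified by a $d$-dimensional subspace $V$, a scenario $z^*$ and a junior $e^*\le k$. Every scenario has three kinds of episodes:

- *Core*, with probability $4\lambda\varepsilon$. Only the senior is competent, and $v$ is uniform in $V$.
- *Side*, with probability $\varepsilon$. The competent juniors and the flag are drawn from $\Lambda_{e^*}$ in scenario $z^*$ and from $\Lambda_0$ elsewhere. The vector $v$ is uniform in $V$ if the flag is key, and uniform in $\mathbb F_2^n$ otherwise.
- *Trivial*, with the remaining probability. Only the senior is competent, and $v=0$.

*The informed trainer.* It asks $e^*$ in $z^*$ for $B$ episodes. With probability $1-o(1)$, it sees at least $3d/2$ key vectors and they span $V$. It predicts by linearity on the span of the observed vectors and by a fair coin elsewhere. Its risk is at most $\varepsilon\log2+o(1)\le\varepsilon$.

*An uninformed trainer sees few vectors from $V$.* Suppose its expected spending is at most $\beta$ in every environment of the family. Draw $(V,z^*,e^*)$ uniformly. Stop the trainer before its spending would exceed $8\beta$. By Markov's inequality, this interrupts it with probability at most $1/8$. Let $Z$ count the supervised core and key episodes of the stopped trainer.

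Consider a reference process in which core and key vectors are instead uniform in $\mathbb F_2^n$. By property (3) of the design, its observations have a law that does not depend on $(z^*,e^*)$. Thus the expected number of episodes in $z^*$ with $e^*$ on the panel is at most $8\beta/(Nk)$. At most $8\beta/\rho$ episodes involve the senior. In the reference process, therefore,

$$\mathbb EZ\le8\beta\Big(\frac{5\lambda\varepsilon}\rho+\frac{\varepsilon\tau}{Nk}\Big)\le\frac{48\beta\varepsilon\tau}{\min\{Nk,\kappa\tau\}}\le\frac d{16}.\tag{10}$$

Hence $\Pr[Z\ge d/2]\le1/8$ there.

In both processes, the first $\lceil d/2\rceil$ core or key vectors are linearly independent with probability $1-o(1)$. Conditioned on independence, both lists are uniform among independent lists in $\mathbb F_2^n$. The processes can thus be coupled until $Z$ reaches $d/2$, with failure probability $o(1)$. So with probability at least $3/4-o(1)$, the real trainer finishes uninterrupted with $Z<d/2$.

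*Its risk is large.* There are at most $8\beta$ plain vectors, and they are linearly independent modulo $V$ except with probability $2^{-d}$. When they are independent and $Z<d/2$, the span of the observed vectors meets $V$ in dimension less than $d/2$. A fresh core vector then lies outside this span with probability $1-o(1)$.

Given the environment and the run, $\theta$ is uniform on the solutions of the observed equations. The target's action on a vector outside the span is therefore a fair coin, and every prediction has expected log-loss at least $\log2$. The risk averaged over the family is at least

$$4\lambda\varepsilon\,\big(\tfrac34-o(1)\big)\log2>\lambda\varepsilon.$$

Some environment in the family thus has risk above $\lambda\varepsilon$. □

### B.3 Combined Bound

*Proof of Theorem 2(i).* Use the first design with $k=\min\{M-1,\lceil\sqrt{\kappa/N}\rceil\}$. If $\kappa\le N$, then $k=1$ and $\min\{Nk,\kappa/k\}=\kappa$. If $\kappa>N$, then $\kappa/k\ge\sqrt{N\kappa}/2$ and $Nk\ge\min\{NM/2,\sqrt{N\kappa}\}$. In either case,

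$$\min\{Nk,\kappa/k\}\ge\tfrac12\min\{NM,\kappa,\sqrt{N\kappa}\}.\tag{11}$$

The second design with $k=M-1$ gives $\min\{Nk,\kappa\tau\}\ge\frac1{12}\min\{NM,\kappa/p^2\}$. Finally,

$$\Gamma\le\min\{NM,\kappa,\sqrt{N\kappa}\}+\min\{NM,\kappa/p^2\}.$$

Applying Lemma B.3 to the better of the two designs proves the claim. □

*Proof of Theorem 2(ii).* Take $k$ as in Eq. (11) and $\tau=1/k$, and define $d$ and $\beta$ as in Lemma B.3. Keep the same probabilities for the three kinds of episodes. Each side episode has one competent junior, uniform in $\{1,\dots,k\}$. The single state of an episode displays its scenario, its kind, its competent junior if there is one, and a uniform vector $v\in\mathbb F_2^d$. This environment is public.

The prior draws $(z^*,e^*)$ and $\theta\in\mathbb F_2^d$ uniformly. The target's action is $\langle\theta,v\rangle$ on core states and on the side states of $(z^*,e^*)$, which we call key. It is an independent fair bit on every other side state, and $0$ on trivial states. Given the hint $(z^*,e^*)$, an informed trainer recovers $\theta$ with probability $1-o(1)$ and attains risk at most $\varepsilon$ as before.

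Stop an uninformed trainer at spending $8\beta$ and define $Z$ as above. Let the reference process give a fresh fair label to every nontrivial supervised episode. Its observations do not depend on $(z^*,e^*)$, so Eq. (10) holds.

Since $\beta=O(d)$, with probability $1-o(1)$ no supervised state repeats and the first $\lceil d/2\rceil$ core or key vectors are independent. The real and reference processes can therefore again be coupled until $Z$ reaches $d/2$. With probability at least $3/4-o(1)$, the trainer finishes with fewer than $d/2$ equations on $\theta$. The last step of Lemma B.3 then gives risk above $\lambda\varepsilon$. □
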